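\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{tw}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{df}{Definition}[section]
\newtheorem{co}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A strong law for the number of near-maximum claims\\ in stationary Gaussian and log-concave sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $K_n(a)$ be the number of claims, among the first $n$, that lie below the largest one by less than $a$. For stationary claim sizes whose maximum tends to infinity, it is known that $K_n(a)/n\to0$. We describe the growth of $K_n(a)$ on the logarithmic scale for aperiodic stationary sequences with log-concave finite-dimensional distributions, without any mixing or ergodicity condition. Almost surely, $\sqrt{\log(1+K_n(a))}$ differs by $O(\sqrt{\log\log n})$ from the square root of a deterministic concave function of $a$, uniformly in $a\ge1/\log n$. If also the marginal tail is lighter than $x^{-cx}$ for every $c$, then $\log K_n(a)/\E\log(1+K_n(a))\to1$ almost surely. This strong law holds for every aperiodic stationary Gaussian sequence, whatever its covariance. Among such sequences with unit variance, the rate $a\sqrt{2\log n}$ of the independent case is the smallest possible. For log-concave vectors invariant under a transitive permutation group, we prove a corresponding concentration inequality with absolute constants.
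\end{abstract}

\section{Introduction}

The size of the largest claim in a portfolio does not tell an insurer how many other claims came close to it. For independent observations this number is well understood. Pakes and Steutel (1997) related its limiting behavior to the tail of the claim size distribution, and Pakes (2000) treated tails thinner than exponential. Pakes (2004) discusses almost sure convergence for long tails, and Daly (2025) gives error bounds. The same quantity was studied in physics by Sabhapandit and Majumdar (2007).

We work in the model of Li and Pakes (2001). The claim sizes are random variables (rv's) $X_1,X_2,\ldots$ with order statistics $X_{1:n}\le\dots\le X_{n:n}$, and $N(t)$ claims arrive by time $t$. For $a>0$ put
\[
K(k,n,a)=\sum_{i=1}^n I(X_{k:n}-a<X_i<X_{k:n}).
\]
Then $K_n(a)=K(n,n,a)$ is the number of near-maxima, and $\mathcal K_t(a)=K_{N(t)}(a)$ is the number of near-maximum claims at time $t$.

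Hashorva (2003) admitted certain kinds of dependence in this model. Dembi\'nska and Buraczy\'nska (2019) considered arbitrary strictly stationary sequences. Under two conditions excluding atoms, they proved that $K(k_n,n,a)/n$ converges almost surely when $k_n/n\to1$. Their limit is zero whenever $X_{n:n}\to\infty$. For unbounded claims, therefore, the growth of $K_n(a)$ is left open. So is the more basic question of whether $K_n(a)$ has a deterministic growth rate at all.

This question is not easy even for Gaussian sequences. Their classical extreme value theory requires the correlations to decay; see Berman (1964), Mittal and Ylvisaker (1975) and Li and Muirhead (2026). The Gaussian concentration inequality needs no decay, but it locates an order statistic only up to an error of order one. That is the size of the window $a$, and a change of order one in $a$ can multiply $\log K_n(a)$ by a constant.

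Our aim is to answer the question for stationary sequences with log-concave finite-dimensional distributions. This class contains all stationary Gaussian sequences and all linear processes with log-concave innovations. Suppose that such a sequence is aperiodic, which excludes ties. Our main result, Theorem~\ref{main}, provides deterministic concave functions $\kappa_n$ such that, almost surely for all large $n$,
\begin{equation}\label{i1}
\Big|\sqrt{\log(1+K_n(a))}-\sqrt{\kappa_n(a)}\Big|\le40\sqrt{\log\log n}
\quad\text{for all }a\ge\frac1{\log n}.
\end{equation}
An analogous bound holds simultaneously for all order statistics. If moreover $\log\PP(X_1>x)/(x\log x)\to-\infty$, we deduce the strong law
\begin{equation}\label{i2}
\frac{\log(1+K_n(a))}{\Psi_n(a)}\xrightarrow{a.s.}1,
\qquad\text{where }\Psi_n(a)=\E\log(1+K_n(a))\to\infty .
\end{equation}
In particular, \eqref{i2} holds for every aperiodic stationary Gaussian sequence, ergodic or not. If its variance is one, we also prove that
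\begin{equation}\label{i3}
\liminf_{n\to\infty}\frac{\log K_n(a)}{\sqrt{2\log n}}\ge a\quad\text{a.s.}
\end{equation}
Independent sequences attain this bound. On the logarithmic scale, then, stationary Gaussian dependence can never reduce the number of near-maxima. It can increase that number greatly: every order $(\log n)^\alpha$ with $1/2<\alpha<1$ occurs for $\log K_n(a)$. The order of the error in \eqref{i1} is optimal, and \eqref{i2} can fail if $-\infty$ in the tail condition is replaced by any finite negative constant.

The proofs compare one observation with the average of the $r$ largest ones. This average is a convex function of the sample, so the difference has a log-concave distribution function, while stationarity controls one value of that function. As a result, the random graph of the order statistics against the logarithm of the rank has approximate supporting lines with \emph{deterministic} slopes. This yields both concavity and concentration. The argument is cleanest for vectors invariant under a transitive group. There it gives an inequality with absolute constants (Theorem~\ref{hom}), which also applies to near-optimal configurations in spin glasses and random assignment problems.

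Several other works are related to ours. Chatterjee (2014) and Ding et al.\ (2015) bound from below the number of nearly orthogonal near-maximizers of a Gaussian field whose maximum has small variance. Further inequalities for Gaussian near-maximizers are given by Ota (2026) and in the preprint \emph{Near-optimal clusters in dependent Gaussian vectors} (arXiv:2612.44832). Order statistics under log-concavity were studied by Fresen (2011) and Lata{\l}a and Strzelecka (2019). Log-concavity of the disorder, seen from a sampled configuration, is combined with symmetry in recent work on spin glass free energies; see Boursier and Mourrat (2026) and also Chen et al.\ (2026). To our knowledge, the two-sided laws \eqref{i1} and \eqref{i2} and Theorem~\ref{hom} are new, also in the Gaussian case.

We consider only the logarithmic scale, and we do not seek limit distributions for $K_n(a)$. The normalization $\Psi_n(a)$ depends on the joint distribution of the claims, and we evaluate it only in examples.

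Section~\ref{s2} collects the tools. Section~\ref{s3} contains the main results, first for symmetric vectors and then for stationary sequences. Section~\ref{s4} transfers the strong law to a random number of claims and to their total value. Section~\ref{s5} gives examples and examines the assumptions.

Throughout, $I(\cdot)$ is the indicator function, $\#$ denotes cardinality, and $\Phi$ and $\varphi$ are the standard normal distribution function and density. Stationary means strictly stationary. We write $\xrightarrow{a.s.}$, $\xrightarrow{p}$ and $\xrightarrow{d}$ for convergence almost surely, in probability and in distribution. The notation $b_n\asymp c_n$ means that $b_n/c_n$ is bounded away from $0$ and $\infty$ for large $n$.

\section{Preliminaries}\label{s2}

\begin{df}
A random vector is log-concave if it has a log-concave density with respect to Lebesgue measure on some affine subspace. A sequence $\X=(X_n,n\ge1)$ is log-concave if every vector $(X_1,\ldots,X_n)$ is. A stationary sequence is aperiodic if $\PP(X_1=X_{1+d})<1$ for all $d\ge1$.
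\end{df}

We use the following classical facts. Parts (i) and (ii) come from Pr\'ekopa (1973) and Borell (1974). Part (iii) is the inequality of Ehrhard (1983) applied to the convex sets $\{\psi<s\}$.

\begin{tw}\label{facts}
\begin{description}
\item[(i)] Log-concavity of distributions is preserved by affine maps, products and weak limits. A log-concave rv $X$ satisfies $\E e^{\theta|X|}<\infty$ for some $\theta>0$.
\item[(ii)] If $\mathbf X$ is log-concave, $\psi:\R^n\to\R$ is convex and $G(s)=\PP(\psi(\mathbf X)<s)$, then $\log G$ is concave on $\{G>0\}$.
\item[(iii)] If moreover $\mathbf X$ is Gaussian, then $\Phi^{-1}\circ G$ is concave on $\{G>0\}$.
\end{description}
\end{tw}

For $1\le m\le n$ and $a>0$ define
\[
R_n(m,a)=\log\frac{\#\{i\le n:X_i>X_{n-m+1:n}-a\}}{m}\in[0,\log(n/m)].
\]
In an aperiodic stationary log-concave sequence, $X_i-X_j$ is log-concave, centered and not a.s.\ zero for $i\ne j$. Hence it has a density, ties have probability zero, and a.s.
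\[
R_n(m,a)=\log\Big(1+\frac{K(n-m+1,n,a)}{m}\Big),\qquad R_n(1,a)=\log(1+K_n(a)).
\]

The deterministic slopes mentioned in the Introduction come from the next lemma.

\begin{lem}\label{slope}
Let $W=\psi(\mathbf X)$ with $\mathbf X$ log-concave and $\psi:\R^n\to\R$ convex. Suppose that $\PP(W<s_0)\le p$, where $0<p<1$. Then there is $\tau\in[0,\infty)$ such that
\begin{equation}\label{sl}
\PP(W<s_0+\tau z)\le pe^z\quad\text{for all }z\in\R.
\end{equation}
If $\mathbf X$ is Gaussian, $W$ is integrable and $p=\Phi(-t)$ with $t>0$, then $\tau$ can be chosen so that $\tau\le(\E W-s_0)/t^2$.
\end{lem}

\begin{proof}
Let $G(s)=\PP(W<s)$ and $q(u)=\sup\{s:G(s)\le u\}$ for $0<u<1$. Then $q(p)\ge s_0$, and $G(q(u))\le u$ by left continuity. If $s_i>q(pe^{z_i})$ for $i=1,2$ and $0<\theta<1$, Theorem~\ref{facts}(ii) gives
\[
G(\theta s_1+(1-\theta)s_2)>pe^{\theta z_1+(1-\theta)z_2}.
\]
So the non-decreasing function $z\mapsto q(pe^z)$ is convex on $(-\infty,-\log p)$. Let $\tau$ be its right derivative at $0$. Then $q(pe^z)\ge s_0+\tau z$, which proves \eqref{sl} for $z<-\log p$. For other $z$ the bound is trivial.

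In the Gaussian case, $\chi=q\circ\Phi$ is convex by Theorem~\ref{facts}(iii) and the same argument. It maps a standard normal rv to a copy of $W$. Its right derivative at $-t$ is $\tau\varphi(t)/\Phi(-t)\ge\tau t$. By Jensen's inequality,
\[
\E W\ge\chi(0)\ge\chi(-t)+\tau t^2\ge s_0+\tau t^2.\qedhere
\]
\end{proof}

We index order statistics by the logarithm of their rank. For a finite index set $S$ and real $y\le\log\#S$, let $Q_S(y)$ be the $\lceil e^y\rceil$th largest of the $X_i$, $i\in S$. In particular, $Q_S(y)$ is the maximum when $y\le0$. Put
\begin{equation}\label{defA}
A_S(y)=\int_0^\infty Q_S(y-t)e^{-t}\,dt
=\max\Big\{\sum_{i\in S}w_iX_i:\ 0\le w_i\le e^{-y},\ \sum_{i\in S}w_i=1\Big\}.
\end{equation}
The substitution $r=e^{y-t}$ shows that both expressions are the average of the $e^y$ largest values, the last value being counted fractionally. We write $Q_n$ and $A_n$ when $S=\{1,\ldots,n\}$.

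\begin{lem}\label{QA}
\begin{description}
\item[(i)] $Q_S(y)>u$ if and only if $\#\{i\in S:X_i>u\}\ge e^y$.
\item[(ii)] $A_S(y)$ is a convex function of $(X_i,i\in S)$, does not decrease when $S$ is enlarged, and is at least $Q_S(y)$.
\item[(iii)] $A_S(y)-Q_S(y-1)\le A_S(y-1)-A_S(y)$.
\end{description}
\end{lem}

\begin{proof}
Parts (i) and (ii) follow from the definitions. For (iii), split the integral in \eqref{defA} at $t=1$ to get
\[
A_S(y)\le(1-e^{-1})Q_S(y-1)+e^{-1}A_S(y-1)\le\tfrac12\big(Q_S(y-1)+A_S(y-1)\big).\qedhere
\]
\end{proof}

By (i), for $0\le v\le\log(n/m)$,
\begin{equation}\label{inv}
R_n(m,a)\ge v\iff Q_n(\log m)-Q_n(\log m+v)<a.
\end{equation}

The following lemma will replace symmetry in the stationary case.

\begin{lem}\label{rank}
Let $Y_1,\ldots,Y_b$ be consecutive terms of a stationary sequence with $\E(\max_iY_i-\min_iY_i)\le\rho$. For $r,\eps>0$ and $k\in\{1,b\}$,
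\[
\PP\big(\#\{j\le b:Y_j\ge Y_k-\eps\}\le r\big)\le\frac rb\Big(1+\frac\rho\eps\Big).
\]
\end{lem}

\begin{proof}
Let $k=b$ and $E_i=\{\#\{j\le i:Y_j\ge Y_i-\eps\}\le r\}$. By stationarity, $\PP(E_i)\ge\PP(E_b)$ for $i\le b$. The sample can be covered by at most $1+(\max_iY_i-\min_iY_i)/\eps$ intervals of length $\eps$. Among the indices $i$ for which $Y_i$ lies in a given interval, $E_i$ can occur only for the first $\lfloor r\rfloor$. Hence
\[
b\,\PP(E_b)\le\E\sum_{i\le b}I(E_i)\le r(1+\rho/\eps).
\]
For $k=1$, reverse the order of the indices.
\end{proof}

The last lemma says that approximate supporting slopes nearly determine a function. For $0<L<\infty$, let $\mathcal M_L$ be the class of non-decreasing functions $f:[0,L)\to[0,\infty)$ with $f(0)=0$. For $a>0$ put $f^{\leftarrow}(a)=\sup\{v\in[0,L):f(v)<a\}$.

\begin{lem}\label{rigid}
Let $\tau:[0,L)\to[0,\infty)$ and $x_0>0$. Suppose that some $g\in\mathcal M_L$ satisfies
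\begin{equation}\label{tang}
g(v)-g(u)\ge\tau(u)(v-u-x_0)\quad\text{for all }u,v\in[0,L).
\end{equation}
Then there is a concave non-decreasing function $\kappa:(0,\infty)\to[0,L]$ with the following properties.
\begin{description}
\item[(i)] If \eqref{tang} also holds for $f\in\mathcal M_L$ in place of $g$, then
\[
\big|\sqrt{f^{\leftarrow}(a)}-\sqrt{\kappa(a)}\big|\le5\sqrt{x_0}\quad\text{for all }a>0.
\]
\item[(ii)] Let $f$ be a random element of $\mathcal M_L$. Suppose that for all $u,v$ there is an rv $\zeta_{u,v}$ with $\E e^{\zeta_{u,v}/4}\le9/2$ and $f(v)-f(u)\ge\tau(u)(v-u-\zeta_{u,v})$ a.s. Then, for $a>0$ and $x\ge x_0$,
\[
\PP\Big(\big|\sqrt{f^{\leftarrow}(a)}-\sqrt{\kappa(a)}\big|>5\sqrt x\Big)\le9e^{-x/4}.
\]
\end{description}
\end{lem}

\begin{proof}
The function $\tilde g(v)=\sup_u\{g(u)+\tau(u)(v-u-x_0)\}$ is convex and non-decreasing on $[0,L)$. It satisfies $\tilde g\le g$, and $\tilde g(v)\ge g(v-x_0)$ for $v\ge x_0$. Therefore $\kappa(a)=\sup\{v\in[0,L):\tilde g(v)<a\}$ is non-negative, concave and non-decreasing, and
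\begin{equation}\label{kap}
g^{\leftarrow}\le\kappa\le g^{\leftarrow}+x_0,\qquad\kappa(\lambda a)\le\lambda\kappa(a)\quad\text{for }\lambda\ge1.
\end{equation}

Fix $a>0$ and $x\ge x_0$, and put
\[
k=\kappa(a),\qquad\Delta=2x+\sqrt{xk},\qquad\lambda=\frac{\Delta+x}{\Delta-x}.
\]
Apply \eqref{tang} to consecutive multiples of $\Delta$, in both orders, and sum. For integers $J\ge1$ with $J\Delta<L$ this gives
\begin{equation}\label{sums}
(\Delta-x)\sum_{j=0}^{J-1}\tau(j\Delta)\le g(J\Delta)\le(\Delta+x)\sum_{j=1}^{J}\tau(j\Delta).
\end{equation}
Let $J_+$ be the least integer with $(J_+-1)\Delta>\lambda k$. Let $J_-$ be the greatest integer with $(J_-+1)\Delta<k/\lambda-x$. Consider any $f\in\mathcal M_L$ such that
\begin{align}
f(J_+\Delta)&\ge(\Delta-x)\sum_{j=0}^{J_+-1}\tau(j\Delta)&&\text{if }J_+\Delta<L,\label{plus}\\
f(J_-\Delta)&\le(\Delta+x)\sum_{j=1}^{J_-}\tau(j\Delta)&&\text{if }J_-\ge1.\label{minus}
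\end{align}

By \eqref{kap}, $(J_+-1)\Delta>g^{\leftarrow}(\lambda a)$. If $J_+\Delta<L$, then \eqref{sums} and \eqref{plus} give
\[
\lambda f(J_+\Delta)\ge g((J_+-1)\Delta)\ge\lambda a.
\]
Thus $f^{\leftarrow}(a)\le J_+\Delta\le\lambda k+2\Delta$. This bound is trivial if $J_+\Delta\ge L$.

Likewise, $(J_-+1)\Delta<g^{\leftarrow}(a/\lambda)$. If $J_-\ge1$, then \eqref{sums} and \eqref{minus} give
\[
f(J_-\Delta)\le\lambda g((J_-+1)\Delta)<a.
\]
Thus $f^{\leftarrow}(a)\ge J_-\Delta\ge k/\lambda-x-2\Delta$. This bound is trivial if $J_-\le0$.

Since $(\lambda-1)k\le2\sqrt{xk}$, we obtain $|f^{\leftarrow}(a)-k|\le4\sqrt{xk}+5x$. It follows that $\sqrt{f^{\leftarrow}(a)}\le\sqrt k+3\sqrt x$. Also $\sqrt{f^{\leftarrow}(a)}\ge\sqrt k-5\sqrt x$. Indeed, this is trivial for $k\le25x$, and otherwise we use $|\sqrt{f^{\leftarrow}(a)}-\sqrt k|\le|f^{\leftarrow}(a)-k|/\sqrt k$.

In case (i), conditions \eqref{plus} and \eqref{minus} hold with $x=x_0$, by \eqref{sums} applied to $f$. In case (ii), the same summation gives each condition with $x$ replaced by a weighted average of the rv's $\zeta_{u,v}$. The weights are deterministic and proportional to $\tau(j\Delta)$; if all these numbers vanish, the condition holds a.s. By the inequalities of Jensen and Markov, each average exceeds $x$ with probability at most $\frac92e^{-x/4}$.
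\end{proof}

\section{The case of deterministic sample size}\label{s3}

We first treat a setting with exact symmetry. Call $(X_1,\ldots,X_n)$ \emph{homogeneous} if its distribution is invariant under a transitive group of permutations of the coordinates.

\begin{tw}\label{hom}
Let $(X_1,\ldots,X_n)$ be homogeneous and log-concave, and let $1\le m\le n$. There is a deterministic concave non-decreasing function $\kappa:(0,\infty)\to[0,\log(n/m)]$ such that
\[
\PP\Big(\big|\sqrt{R_n(m,a)}-\sqrt{\kappa(a)}\big|>6\sqrt x\Big)\le9e^{-x/4}\quad\text{for all }a,x>0.
\]
In particular, the variance of $\sqrt{R_n(m,a)}$ is bounded by an absolute constant.
\end{tw}

\begin{proof}
Write $Q=Q_n$ and $A=A_n$, and fix $y<\log n$. By homogeneity,
\[
\E\#\{i:X_i>A(y)-s\}=n\,\PP(A(y)-X_1<s),\qquad s\in\R.
\]
For $s=0$ the left side is at most $e^y$, by Lemma~\ref{QA}. Lemma~\ref{slope} with $p=e^y/n$ gives a number $\sigma(y)\ge0$ such that
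\begin{equation}\label{key}
\E\#\{i:X_i>A(y)-\sigma(y)z\}\le e^{y+z}\quad\text{for all }z\in\R.
\end{equation}
By Lemma~\ref{QA}(i) and Markov's inequality, for $y'\le\log n$ and $x\ge0$,
\[
\PP\big(Q(y')>A(y)-\sigma(y)(y'-y-x)\big)\le e^{-x}.
\]
If $\sigma(y)>0$, let $\xi(y,y')$ be the positive part of $y'-y+(Q(y')-A(y))/\sigma(y)$. If $\sigma(y)=0$, put $\xi(y,y')=0$; in this case $X_{n:n}\le A(y)$ a.s., as we see by letting $z\to-\infty$ in \eqref{key}. In both cases, a.s.\ for all $y'\le\log n$,
\begin{equation}\label{h1}
Q(y')\le A(y)-\sigma(y)\big(y'-y-\xi(y,y')\big).
\end{equation}
Moreover $\PP(\xi(y,y')>x)\le e^{-x}$, so $\E\xi(y,y')\le1$ and $\E e^{\xi(y,y')/2}\le2$. By Jensen's inequality, these two moment bounds also hold for
\[
\bar\xi(y)=\int_0^\infty\xi(y,y-1-t)e^{-t}\,dt.
\]

Integrate \eqref{h1} with $y'=y-1-t$ against $e^{-t}dt$, and use Lemma~\ref{QA}(iii). We get
\begin{equation}\label{h2}
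A(y)-Q(y-1)\le A(y-1)-A(y)\le\sigma(y)\big(2+\bar\xi(y)\big).
\end{equation}
Now let $y<\log n-1$, and apply \eqref{h1} and \eqref{h2} at $y+1$. This yields
\begin{equation}\label{h3}
Q(y)-Q(y')\ge\sigma(y+1)(y'-y-\zeta),\qquad\zeta=3+\xi(y+1,y')+\bar\xi(y+1).
\end{equation}
Here $\E\zeta\le5$, and $\E e^{\zeta/4}\le2e^{3/4}<9/2$ by the Cauchy--Schwarz inequality.

We may assume $x\ge5$, since otherwise $9e^{-x/4}>1$. Let $L=\log(n/m)-1$. If $L\le0$, then $R_n(m,a)\le1$ and we take $\kappa=0$. Otherwise set
\[
f(v)=Q(\log m)-Q(\log m+v),\qquad g(v)=\E f(v),\qquad\tau(u)=\sigma(\log m+u+1).
\]
By \eqref{h3}, Lemma~\ref{rigid}(ii) applies with $x_0=5$. By \eqref{inv}, $f^{\leftarrow}(a)=\min(R_n(m,a),L)$. Hence $\sqrt{f^{\leftarrow}(a)}$ and $\sqrt{R_n(m,a)}$ differ by at most $1\le\sqrt x$, and the theorem follows.
\end{proof}

A segment of a stationary sequence is not homogeneous, and its largest values may gather near an endpoint. Furthermore, an almost sure result must cover exceptional times, such as those at which a new record has just occurred. We therefore compare each observation with a window of its predecessors, and we prove an analogue of \eqref{h3} for a whole block of sample sizes at once.

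\begin{lem}\label{block}
Let $\X$ be stationary and log-concave. For an integer $\nu$ put
\[
h=\log\nu,\qquad\eps=h^{-4},\qquad H=\lfloor h-20\log h\rfloor,\qquad x_0=44\log h+8.
\]
For all large $\nu$ there are numbers $\tau_1,\ldots,\tau_H\ge0$ and an event $\Omega_\nu$ with $\PP(\Omega_\nu)\ge1-4h^{-3}$ on which
\begin{equation}\label{b0}
Q_n(y)-Q_n(y')\ge\tau_{\lceil y\rceil+1}(y'-y-x_0)-4\eps
\end{equation}
for all $\nu\le n\le2\nu$ and $y,y'\in[0,H-1]$. If $\X$ is Gaussian with unit variance, then in addition
\begin{equation}\label{bG}
\tau_j\le\frac{\sqrt{2(h-j)}+\eps}{t_j^2},\qquad\text{where }\Phi(-t_j)=h^{17}e^{j-h}.
\end{equation}
\end{lem}

\begin{proof}
We take $\nu$ large throughout. Let $B=\lceil h^{10}\rceil$ and $b=\lfloor\nu/B\rfloor$, so that $b\sim\nu h^{-10}$ and $e^H\le b$. By Theorem~\ref{facts}(i) and Jensen's inequality,
\[
\E(X_{\nu:\nu}-X_{1:\nu})\le\frac2\theta\log\big(\nu\,\E e^{\theta|X_1|}\big)\le h^2.
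\]

\emph{Step 1: the slopes.} For integers $1\le j\le H$ and $i\ge b$ put
\[
W_{i,j}=A_{\{i-b+1,\ldots,i\}}(j)-X_i.
\]
The distribution of $W_{i,j}$ does not depend on $i$. If $W_{b,j}<-\eps$, then $X_b-\eps>Q_b(j)$, so fewer than $e^j$ of $X_1,\ldots,X_b$ are at least $X_b-\eps$. By Lemma~\ref{rank},
\[
\PP(W_{b,j}<-\eps)\le\frac{e^j(1+h^6)}b\le h^{17}e^{j-h}\le h^{-3}.
\]
Lemma~\ref{slope} gives $\tau_j\ge0$ such that
\begin{equation}\label{b1}
\PP(W_{i,j}<-\eps+\tau_jz)\le h^{17}e^{j-h+z}\quad\text{for all }z\in\R.
\end{equation}
In the Gaussian case we may assume $\E X_1=0$. By \eqref{defA} and convexity, $e^{sA_b(j)}\le e^{-j}\sum_{i\le b}e^{sX_i}$ for $s>0$. Hence $s\,\E A_b(j)\le h-j+s^2/2$, and so $\E W_{b,j}\le\sqrt{2(h-j)}$. Now \eqref{bG} follows from Lemma~\ref{slope}.

\emph{Step 2: the event.} Let $S_k=\{(k-1)b+1,\ldots,kb\}$ for $1\le k\le B$, and let $z_{j,l}=l-j-22\log h$. Define $\Omega_\nu$ as the event that, for all integers $1\le j\le H$ and $0\le l\le H$,
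\begin{gather}
\#\{i:b<i\le2\nu,\ W_{i,j}<-\eps+\tau_jz_{j,l}\}<e^l,\label{g1}\\
Q_{S_1}(l)\le\max_{2\le k\le B}Q_{S_k}(l)+\eps.\label{g2}
\end{gather}
By \eqref{b1} and Markov's inequality, \eqref{g1} fails for a given pair $(j,l)$ with probability at most $2h^{-5}$. The rv's $Q_{S_k}(l)$, $k\le B$, are consecutive terms of a stationary sequence and lie in $[X_{1:\nu},X_{\nu:\nu}]$. By Lemma~\ref{rank} with $r=1$, \eqref{g2} fails for a given $l$ with probability at most $(1+h^6)/B\le2h^{-4}$. As $H+1\le h$, we get $\PP(\Omega_\nu)\ge1-4h^{-3}$.

\emph{Step 3: the supporting lines.} Work on $\Omega_\nu$ and let $\nu\le n\le2\nu$. Fix $j,l$ as above and put $u=A_n(j)+\eps-\tau_jz_{j,l}$. If $b<i\le n$ and $X_i>u$, then Lemma~\ref{QA}(ii) gives
\[
W_{i,j}\le A_n(j)-X_i<-\eps+\tau_jz_{j,l}.
\]
By \eqref{g1}, there are fewer than $e^l$ such indices. In particular, $Q_{S_k}(l)\le u$ for $2\le k\le B$. By \eqref{g2}, fewer than $e^l$ indices $i\le b$ satisfy $X_i>u+\eps$. Altogether, fewer than $2e^l$ of $X_1,\ldots,X_n$ exceed $u+\eps$, and none does if $l=0$. Thus $Q_n(l+1)\le u+\eps$, and $X_{n:n}\le u+\eps$ if $l=0$.

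For real $y'\le H$, choose $l=\max(\lfloor y'\rfloor-1,0)$, so that $l\ge y'-2$. With $w=22\log h+2$ we obtain
\begin{equation}\label{b2}
Q_n(y')\le A_n(j)+2\eps-\tau_j(y'-j-w).
\end{equation}
Integrate this with $y'=j-1-t$ against $e^{-t}dt$, and use Lemma~\ref{QA}(iii):
\begin{equation}\label{b3}
A_n(j)-Q_n(j-1)\le A_n(j-1)-A_n(j)\le2\eps+\tau_j(2+w).
\end{equation}
Finally, let $j=\lceil y\rceil+1$. Then $j\le H$, $j\le y+2$ and $Q_n(j-1)\le Q_n(y)$. Since $x_0=2w+4$, inequalities \eqref{b2} and \eqref{b3} give \eqref{b0}.
\end{proof}

We can now prove the main result.

\begin{tw}\label{main}
Let $\X$ be stationary and log-concave. There are deterministic concave non-decreasing functions $\kappa_{n,m}:(0,\infty)\to[0,\log n]$ such that, almost surely for all large $n$,
\begin{equation}\label{m0}
\max_{1\le m\le n}\ \sup_{a\ge1/\log n}\Big|\sqrt{R_n(m,a)}-\sqrt{\kappa_{n,m}(a)}\Big|\le40\sqrt{\log\log n}.
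\end{equation}
For each large $n$, \eqref{m0} has probability at least $1-5(\log n)^{-3}$, and it also holds with $\E R_n(m,a)$ in place of $R_n(m,a)$.
\end{tw}

\begin{proof}
Use the notation of Lemma~\ref{block}, with $\nu$ large. Let $\nu\le n\le2\nu$, $m\le n$ and $L=H-1-\log m$. Then
\begin{equation}\label{m1}
R_n(m,a)\le\log(2\nu/m)\le L+20\log h+3.
\end{equation}
If $L\le0$, put $\kappa=0$. If $L>0$, define
\[
f_n(v)=Q_n(\log m)-Q_n(\log m+v)+\eps v,\qquad\tau(u)=\tau_{\lceil\log m+u\rceil+1}+\eps
\]
for $u,v\in[0,L)$. Since $x_0\ge4$, \eqref{b0} shows that on $\Omega_\nu$
\[
f_n(v)-f_n(u)\ge\tau(u)(v-u-x_0)\quad\text{for all }u,v\in[0,L).
\]
Let $g$ be the function $f_\nu$ at one fixed sample point of $\Omega_\nu$. Lemma~\ref{rigid} yields a deterministic function $\kappa$, the same for all $n\in[\nu,2\nu]$, such that on $\Omega_\nu$
\[
\big|\sqrt{f_n^{\leftarrow}(a)}-\sqrt{\kappa(a)}\big|\le5\sqrt{x_0}\quad\text{for all }a>0.
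\]
By \eqref{inv},
\[
f_n^{\leftarrow}(a)\le\min(R_n(m,a),L)\le f_n^{\leftarrow}(a+\eps h).
\]
For $a\ge1/(2h)$, concavity gives $\kappa(a+\eps h)\le(1+2h^{-2})\kappa(a)\le\kappa(a)+1$. Together with \eqref{m1}, these bounds show that on $\Omega_\nu$, for either sign of $L$ and all $a\ge1/(2h)$,
\begin{equation}\label{m2}
\big|\sqrt{R_n(m,a)}-\sqrt{\kappa(a)}\big|\le5\sqrt{x_0}+1+\sqrt{20\log h+3}\le39\sqrt{\log h}.
\end{equation}
Outside $\Omega_\nu$ the left side is at most $\sqrt{2h}$. The triangle inequality in $L^2$ therefore gives
\begin{equation}\label{m3}
\big|\sqrt{\E R_n(m,a)}-\sqrt{\kappa(a)}\big|\le39\sqrt{\log h}+\sqrt{8h^{-2}}\le40\sqrt{\log h}.
\end{equation}

For large $k$ and $2^k\le n<2^{k+1}$, let $\kappa_{n,m}$ be the function obtained with $\nu=2^k$. For the remaining $n$ put $\kappa_{n,m}=0$. Since $\sum_k(k\log2)^{-3}<\infty$, almost surely $\Omega_{2^k}$ occurs for all large $k$. The event $\Omega_\nu$ does not depend on $m$ or $a$, so all the assertions follow from \eqref{m2} and \eqref{m3}.
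\end{proof}

\begin{rem}\label{slow}
Inequality \eqref{m3} holds for every large $\nu$, with one function $\kappa$ for all $n\in[\nu,2\nu]$. Hence, if $\E R_n(1,a)/\log\log n\to\infty$, then $\E R_{n'}(1,a)/\E R_n(1,a)\to1$ uniformly over $n/C\le n'\le Cn$, for each fixed $C>1$.
\end{rem}

Theorem~\ref{main} gives a strong law as soon as $\kappa_{n,m}(a)$ is much larger than $\log\log n$. Concavity allows us to verify this from the expected maximum alone. Put $\mu_n=\E X_{n:n}-\E X_1$. For a sequence of integers $1\le m_n\le n$ put $\Lambda_n=\log(n/m_n)$.

\begin{tw}\label{slln}
Let $\X$ be stationary, log-concave and aperiodic, and suppose that $\Lambda_n/(\mu_n\log\log n)\to\infty$. Then, for every $a>0$,
\[
\frac{R_n(m_n,a)}{\E R_n(m_n,a)}\xrightarrow{a.s.}1
\qquad\text{and}\qquad
\liminf_{n\to\infty}\frac{\E R_n(m_n,a)}{\Lambda_n\min(1,a/\mu_n)}\ge1.
\]
\end{tw}

\begin{proof}
By aperiodicity, $\mu_n\ge\mu_2>0$, so $\Lambda_n/\log\log n\to\infty$. Let $\delta=1/\log n$ and $a_n=(1+\delta)\mu_n$. Let $V$ be the proportion of indices $i\le n$ with $X_i>X_{n:n}-a_n$. Each rv $X_{n:n}-X_i$ is non-negative and has mean $\mu_n$. By Markov's inequality, $\E V\ge\delta/(1+\delta)\ge\delta/2$. Hence $\PP(V\ge\delta/4)\ge\delta/4$.

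For large $n$ this probability exceeds $5(\log n)^{-3}$. So there is a sample point at which both $V\ge\delta/4$ and \eqref{m0} hold. At that point $R_n(m_n,a_n)\ge\Lambda_n-\log(4\log n)$, and therefore $\kappa_{n,m_n}(a_n)\ge(1-o(1))\Lambda_n$. By concavity and monotonicity,
\[
\kappa_{n,m_n}(a)\ge\min(1,a/a_n)\,\kappa_{n,m_n}(a_n)\ge(1-o(1))\Lambda_n\min(1,a/\mu_n).
\]
In particular, $\kappa_{n,m_n}(a)/\log\log n\to\infty$. By Theorem~\ref{main}, both $R_n(m_n,a)$ and its mean are asymptotically equivalent to $\kappa_{n,m_n}(a)$, the former a.s.
\end{proof}

\begin{co}\label{thin}
Let $\X$ be stationary, log-concave and aperiodic, and suppose that
\begin{equation}\label{tail}
\frac{\log\PP(X_1>x)}{x\log x}\to-\infty\quad\text{as }x\to\infty.
\end{equation}
Then the conclusions of Theorem~\ref{slln} hold whenever $m_n\le n^{1-\delta}$ for some $\delta>0$. In particular, for every $a>0$, \eqref{i2} holds and $\Psi_n(a)/\log\log n\to\infty$.
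\end{co}

\begin{proof}
Fix $C>0$ and let $u=2\log n/(C\log\log n)$, so that $Cu\log u\sim2\log n$. For large $n$,
\[
\E X_{n:n}\le u+n\int_u^\infty e^{-Cx\log u}\,dx=u+o(1).
\]
Since $C$ is arbitrary, $\mu_n=o(\log n/\log\log n)$, and Theorem~\ref{slln} applies.
\end{proof}

For Gaussian sequences we obtain a wider range of ranks and the best constant in the lower bound.

\begin{tw}\label{gauss}
Let $\X$ be an aperiodic stationary Gaussian sequence with unit variance, and suppose that $\Lambda_n/(\log\log n)^2\to\infty$. Then, for every $a>0$, almost surely,
\[
\frac{R_n(m_n,a)}{\E R_n(m_n,a)}\to1
\qquad\text{and}\qquad
\liminf_{n\to\infty}\frac{R_n(m_n,a)}{\sqrt{2\log(n/m_n)}}\ge a.
\]
In particular, \eqref{i2} and \eqref{i3} hold.
\end{tw}

\begin{proof}
Let $\nu$ be the largest power of two not exceeding $n$. Almost surely, $\Omega_\nu$ occurs for all large $n$. Fix $\delta\in(0,1)$ and put
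\[
v=(1-\delta)a\sqrt{2\Lambda_n},\qquad y'=\log m_n,\qquad y=y'+v,\qquad j=\lceil y\rceil+1.
\]
Then $y\le H-1$ for large $n$. Moreover $h-j\sim\Lambda_n$, $t_j^2\sim2\Lambda_n$ and $x_0=o(\sqrt{\Lambda_n})$. By \eqref{bG}, $\tau_j\le(1+o(1))/\sqrt{2\Lambda_n}$. Thus \eqref{b0} gives
\[
Q_n(y')-Q_n(y)\le\tau_j(v+x_0)+4\eps\le(1-\delta)a+o(1).
\]
By \eqref{inv}, $R_n(m_n,a)\ge v$ for all large $n$, a.s. Letting $\delta\downarrow0$ proves the lower bound. It implies that $R_n(m_n,a)/\log\log n\to\infty$ a.s., and the first assertion follows from Theorem~\ref{main}.
\end{proof}

\section{Extensions to random sample sizes}\label{s4}

We return to the claims registered by time $t$. Besides $\mathcal K_t(a)$, we consider the total value $\mathcal S_t(a)=S_{N(t)}(a)$ of the near-maximum claims, where
\[
S_n(a)=\sum_{i=1}^nX_i\,I(X_{n:n}-a<X_i<X_{n:n}).
\]
Empty sums are zero. No independence between $(N(t),t\ge0)$ and $\X$ is required.

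\begin{tw}\label{random}
Let $\X$ satisfy the assumptions of Corollary~\ref{thin}; for example, let it be any aperiodic stationary Gaussian sequence. Let $a>0$. Suppose that $N(t)/c(t)\xrightarrow{a.s.}Z$ as $t\to\infty$, where $c(t)\to\infty$ is deterministic and $0<Z<\infty$ a.s. Then
\[
\frac{\log(1+\mathcal K_t(a))}{\Psi_{\lfloor c(t)\rfloor}(a)}\xrightarrow{a.s.}1.
\]
If also $X_{n:n}\xrightarrow{a.s.}\infty$, the same holds with $|\mathcal S_t(a)|$ in place of $\mathcal K_t(a)$. If we assume only $N(t)/c(t)\xrightarrow{d}Z$, these conclusions hold in probability.
\end{tw}

\begin{proof}
We use the random index method of Li and Pakes (2001) and Dembi\'nska and Buraczy\'nska (2019). Under the two assumptions, $N(t)\to\infty$ a.s.\ and in probability, respectively. Since the convergence in \eqref{i2} is almost sure, $\log(1+\mathcal K_t(a))/\Psi_{N(t)}(a)\to1$ in the corresponding sense. Next, as $t\to\infty$, $\log(N(t)/c(t))$ is bounded a.s.\ in the first case and bounded in probability in the second. By Remark~\ref{slow}, we may replace $\Psi_{N(t)}(a)$ by $\Psi_{\lfloor c(t)\rfloor}(a)$.

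For the sums, note that
\[
(X_{n:n}-a)K_n(a)\le S_n(a)\le X_{n:n}K_n(a).
\]
By Theorem~\ref{facts}(i) and the Borel--Cantelli lemma, $X_{n:n}=O(\log n)$ a.s. If $X_{n:n}\to\infty$, it follows that
\[
\log(1+|S_n(a)|)=\log(1+K_n(a))+O(\log\log n)\quad\text{a.s.}
\]
The error is $o(\Psi_n(a))$, so the same argument applies.
\end{proof}

The rv $Z$, which appears in the limit theorems for $\mathcal K_t(a)/c(t)$, thus has no effect on the logarithmic scale.

\section{Examples}\label{s5}

\subsection{Growth rates for Gaussian sequences}

By \eqref{i2}, bounds in probability are enough to identify the almost sure rate. We obtain upper bounds from a Gaussian shift. A related shift appears in Ding et al.\ (2015, Section~2).

\begin{lem}\label{shift}
Let $X_1,\ldots,X_n,U_1,\ldots,U_n$ be jointly Gaussian, with each $U_i$ standard normal. Let $a,s,u>0$. Suppose that on an event $G$, every $i$ with $X_i>X_{n:n}-a$ satisfies $U_i\le u$ and is the unique maximizer of $j\mapsto X_j+s\,\mathrm{Cov}(X_j,U_i)$. Then
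\[
\E\big(e^{R_n(1,a)}I(G)\big)\le e^{su+s^2/2}.
\]
\end{lem}

\begin{proof}
Let $D_i$ be the event that $i$ is the unique maximizer of $j\mapsto X_j$. Let $D_i'$ be the same event for $j\mapsto X_j+s\,\mathrm{Cov}(X_j,U_i)$. By the Cameron--Martin formula,
\[
\PP(D_i)=\E\big(I(D_i')e^{-sU_i-s^2/2}\big)\ge e^{-su-s^2/2}\,\PP\big(G\cap\{X_i>X_{n:n}-a\}\big).
\]
Sum over $i$ and use the disjointness of the $D_i$.
\end{proof}

The next theorem shows that \eqref{i3} is attained and that much faster growth is possible.

\begin{tw}\label{rates}
\begin{description}
\item[(i)] If $\X$ is a stationary Gaussian sequence with unit variance and correlations $r_k\to0$, then $\log K_n(a)/\sqrt{2\log n}\xrightarrow{a.s.}a$ for every $a>0$.
\item[(ii)] For every $\alpha\in(1/2,1)$ there is an aperiodic stationary Gaussian sequence with unit variance such that $\log K_n(a)\asymp(\log n)^\alpha$ a.s.\ for every $a>0$.
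\end{description}
\end{tw}

\begin{proof}
We take all means to be zero and put $u=\sqrt{2\log n}$, so that $n\Phi(-u)\to0$.

(i) If $r_d=1$ for some $d\ge1$, then $r_{kd}=1$ for all $k$, which is impossible. Hence $\X$ is aperiodic and $\bar r=\sup_{k\ge1}r_k\in[0,1)$. Fix $\eta\in(0,1)$, and choose $\delta\in(0,1)$ with $\gamma=2(1-\delta)^2/(1+\bar r)>1$. There are $O(n)$ pairs $i<j\le n$ with $r_{j-i}>\eta$, and each satisfies
\[
\PP\big(X_i+X_j>2(1-\delta)u\big)\le n^{-\gamma}.
\]
Berman (1964, Theorem~4.1) proved that $r_k\to0$ implies $X_{n:n}/u\xrightarrow{p}1$. Let $G$ be the event that $X_{n:n}\le u$ and that any two distinct indices with values above $X_{n:n}-a$ have correlation at most $\eta$. The preceding facts show that $\PP(G)\to1$.

Take $U_i=X_i$ and $s=a/(1-\eta)$. On $G$, let $X_i>X_{n:n}-a$ and $j\ne i$. If $X_j\le X_i$, then $X_j+sr_{|j-i|}<X_i+s$ because $\bar r<1$. If $X_j>X_i$, then
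\[
X_j+sr_{|j-i|}<X_i+a+s\eta=X_i+s.
\]
So Lemma~\ref{shift} applies, and Markov's inequality gives $\PP(R_n(1,a)>(s+\eta)u)\to0$. By \eqref{i2}, $\limsup\Psi_n(a)/u\le s+\eta$. Let $\eta\downarrow0$ and use Theorem~\ref{gauss}.

(ii) Let $\beta=\alpha-1/2$, $P_k=2^{2^k}$ and $\sigma_k=c2^{-\beta k}$, where $c>0$ is such that $\sum_{k\ge1}\sigma_k^2=1$. With independent standard normal rv's $\xi_{k,l}$, define
\[
X_i=\sum_{k\ge1}\sigma_k\,\xi_{k,\,i\bmod P_k}.
\]
This sequence is stationary, Gaussian and aperiodic, and
\[
\mu_n\le\sum_{k\ge1}\sigma_k\sqrt{2\log\min(n,P_k)}=O\big((\log n)^{1/2-\beta}\big).
\]
By Theorem~\ref{slln}, $\liminf\Psi_n(a)/(\log n)^\alpha>0$.

For the upper bound, let $k$ be the least index with $P_k\ge n$, so that $\sigma_k\asymp(\log n)^{-\beta}$. Put $U_i=\xi_{k,\,i\bmod P_k}$. Then $\mathrm{Cov}(X_j,U_i)=\sigma_kI(i=j)$ for $i,j\le n$. Lemma~\ref{shift} applies with $s=a/\sigma_k$ and $G=\{\max_{i\le n}U_i\le u\}$. Here $\PP(G)\to1$ and $su+s^2/2=O((\log n)^\alpha)$. As in (i), we get $\Psi_n(a)=O((\log n)^\alpha)$, and \eqref{i2} completes the proof.
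\end{proof}

\subsection{Linear processes with arbitrarily long memory}

\begin{tw}
Let $X_i=\sum_{j\in\mathbb Z}c_j\xi_{i-j}$, where $0<\sum_jc_j^2<\infty$. Suppose that the $\xi_j$ are independent, identically distributed, centered, non-degenerate and log-concave, with $\E\exp(\theta|\xi_0|^p)<\infty$ for some $\theta>0$ and $p>1$. Then the assumptions of Corollary~\ref{thin} are satisfied, so \eqref{i2} holds for every $a>0$.
\end{tw}

\begin{proof}
The sequence is stationary, and it is log-concave by Theorem~\ref{facts}(i). Its variance is positive and its correlations tend to zero, so it is aperiodic. We may assume $p\le2$, so that $q=p/(p-1)\ge2$. Then $\log\E e^{s\xi_0}\le C(s^2+|s|^q)$ for all real $s$. This follows from centering when $|s|\le1$ and from Young's inequality when $|s|>1$. Since $\sum_j|c_j|^q<\infty$, a bound of the same form holds for $X_1$. Chernoff's inequality gives $\PP(X_1>x)\le e^{-c'x^p}$ for some $c'>0$ and all large $x$, which implies \eqref{tail}.
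\end{proof}

\subsection{The role of the assumptions}

\emph{Log-concavity cannot be dropped.} Consider the randomly scaled sequence $(VX_n,n\ge1)$ of Dembi\'nska and Buraczy\'nska (2019, Section~5.2). Let the $X_n$ be independent standard normal rv's, and let $V\in[1,2]$ be non-degenerate and independent of them. This sequence is stationary and satisfies \eqref{tail}. Its number of near-maxima is that of $(X_n,n\ge1)$ with window $a/V$. By Theorem~\ref{rates}(i) and monotonicity in $a$, the logarithm of this number is a.s.\ equivalent to $(a/V)\sqrt{2\log n}$. No deterministic normalization gives the limit $1$.

\medskip
\emph{The limit in \eqref{tail} cannot be made finite.} Fix $c>0$, and let the $X_n$ be independent with $\PP(X_1>x)=e^{-cx\log x}$ for $x\ge1$. Their density is log-concave. The successive record values $T_k$ satisfy $cT_k\log T_k=E_1+\dots+E_k$, where the $E_k$ are independent standard exponential rv's. Hence $\log T_k\sim\log k$ a.s., and
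\[
T_k-T_{k-1}\ge\frac{E_k}{c(1+\log T_k)}.
\]
Almost surely $E_k>\log k$ infinitely often. So for $a<1/c$ we have $K_n(a)=0$ at infinitely many record times, and \eqref{i2} fails.

\medskip
\emph{The order of the error in \eqref{m0} is optimal.} In the same example put $a_n=2\log n/(c\log\log n)$. Since $\PP(X_n>a_n)=n^{-2+o(1)}$, almost surely $X_{n:n}\le a_n$ for all large $n$, and then $R_n(1,a_n)=\log n$. Thus any non-negative concave functions satisfying \eqref{m0} obey
\[
\kappa_{n,1}(a)\ge\frac a{a_n}\kappa_{n,1}(a_n)\ge\Big(\frac{ac}2-o(1)\Big)\log\log n.
\]
For $a<1/c$, however, $R_n(1,a)=0$ infinitely often. The right side of \eqref{m0} therefore cannot be replaced by $o(\sqrt{\log\log n})$.

\subsection{Homogeneous fields}

Theorem~\ref{hom} applies to the following families, all of which are linear images of log-concave vectors.
\begin{itemize}
\item Spin glass Hamiltonians $X_\sigma=\sum_SJ_S\prod_{j\in S}\sigma_j$ on $\{-1,1\}^d$, with independent symmetric log-concave couplings $J_S$. Coordinatewise multiplication by sign vectors gives the transitive group. The Gaussian Edwards--Anderson model on any finite graph and the Sherrington--Kirkpatrick model, both without deterministic external field, are of this form.
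\item The negative costs $X_\pi=-\sum_jC_{j,\pi(j)}$ in the assignment problem, with independent identically distributed log-concave entries, for instance exponential or uniform ones. Permuting the columns gives the transitive group.
\end{itemize}
In each case, for every $a>0$, the logarithm of the number of configurations within $a$ of the optimum is $\kappa(a)+O(1+\sqrt{\kappa(a)})$ in probability. Here $\kappa$ is deterministic and concave, and the bound is uniform over all these models, their sizes and $a$.

The order $\sqrt{\kappa(a)}$ cannot be improved in general. Take $X_\sigma=\sum_{j\le d}g_j\sigma_j$, with $g$ a standard normal vector, and write $R(a)=R_{2^d}(1,a)$. Then $e^{R(a)}$ is the number of sets $S\subset\{1,\ldots,d\}$ with $2\sum_{j\in S}|g_j|<a$. Fix a sufficiently small $\delta>0$. By the law of large numbers there is $c_0>0$ such that, with probability tending to one,
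\[
c_0d\le R(\delta d)\le0.6\,d\qquad\text{and}\qquad R(a)=d\log2\quad\text{for }a\ge2d.
\]
Indeed, for $a=\delta d$ every subset of $\{j:|g_j|<\delta/2\}$ is counted and no set with more than $d/4$ elements is counted, while $\E|g_1|<1$ gives the last equality.

Now let $\lambda=1+1/(2\sqrt d)$. By Pinsker's inequality, the laws of $g$ and $g/\lambda$ are within $1/2$ in total variation. Hence so are the laws of $R(a)$ and $R(\lambda a)$. The sequence $a_k=\lambda^k\delta d$ passes $2d$ after $O(\sqrt d)$ steps. Suppose that each of these $R(a_k)$ fell with probability at least $0.9$ into a deterministic interval of length $c_1\sqrt d$. Consecutive intervals would intersect, so together they would cover $[0.6d,d\log2]$. This is impossible if $c_1$ is small. Thus, for every large $d$, there is a value of $a$ for which $R(a)$ is of order $d$ and has fluctuations of order $\sqrt d$.

\section*{References}
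\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Berman, S.M. (1964). Limit theorems for the maximum term in stationary sequences. \emph{Ann. Math. Statist.} 35, 502--516.
\item Borell, C. (1974). Convex measures on locally convex spaces. \emph{Ark. Mat.} 12, 239--252.
\item Boursier, J. and Mourrat, J.-C. (2026). Free energy of non-convex multi-species Ising spin glasses with external fields. arXiv:2610.18350.
\item Chatterjee, S. (2014). \emph{Superconcentration and Related Topics}. Springer.
\item Chen, H.-B., Ho, F.-H. and Issa, V. (2026). Free energy of non-convex vector spin glasses. arXiv:2610.18744.
\item Daly, F. (2025). Approximations for the number of maxima and near-maxima in independent data. arXiv:2505.06088.
\item Dembi\'nska, A. and Buraczy\'nska, A. (2019). The long-term behavior of number of near-maximum insurance claims. arXiv:1904.03169.
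\item Ding, J., Eldan, R. and Zhai, A. (2015). On multiple peaks and moderate deviations for the supremum of a Gaussian field. \emph{Ann. Probab.} 43, 3468--3493.
\item Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.} 53, 281--301.
\item Fresen, D. (2011). Simultaneous concentration of order statistics. arXiv:1102.1128.
\item Hashorva, E. (2003). On the number of near-maximum insurance claim under dependence. \emph{Insurance Math. Econom.} 32, 37--49.
\item Lata{\l}a, R. and Strzelecka, M. (2019). Two-sided estimates for order statistics of log-concave random vectors. arXiv:1901.01587.
\item Li, J. and Muirhead, S. (2026). The maximum of a strongly correlated Gaussian process. arXiv:2605.20700.
\item Li, Y. and Pakes, A.G. (2001). On the number of near-maximum insurance claims. \emph{Insurance Math. Econom.} 28, 309--323.
\item Mittal, Y. and Ylvisaker, D. (1975). Limit distributions for the maxima of stationary Gaussian processes. \emph{Stochastic Process. Appl.} 3, 1--18.
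\item \emph{Near-optimal clusters in dependent Gaussian vectors}. Preprint, arXiv:2612.44832.
\item Ota, H. (2026). Sharp bounds for near-maximizers of Gaussian processes. arXiv:2611.16233.
\item Pakes, A.G. (2000). The number and sum of near-maxima for thin-tailed populations. \emph{Adv. Appl. Probab.} 32, 1100--1116.
\item Pakes, A.G. (2004). Criteria for convergence of the number of near maxima for long tails. \emph{Extremes} 7, 123--134.
\item Pakes, A.G. and Steutel, F.W. (1997). On the number of records near the maximum. \emph{Austral. J. Statist.} 39, 179--192.
\item Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 335--343.
\item Sabhapandit, S. and Majumdar, S.N. (2007). Density of near-extreme events. \emph{Phys. Rev. Lett.} 98, 140201.
\end{list}

\end{document}
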